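\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\Rad}{\mathcal{R}}

\title{A Short Proof of the Statistical Error Bounds for $(f,\Gamma)$-GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative adversarial networks (GANs) fit a generator to data by minimizing a divergence. For
$(f,\Gamma)$-GANs the objective is nonlinear in the discriminator and contains an inner
minimization over a scalar shift. Birrell proved finite-sample concentration inequalities for
these methods using a sharp one-point perturbation bound and two uniform laws of large numbers
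for the nonlinear term. We give a short proof, with the same or smaller constants, that uses none
of these lemmas. We clip the shift to an interval that depends on the sample size, after which
every random term is a supremum of ordinary centered sample means. The bias due to clipping is
offset by the smaller Rademacher complexity of the clipped interval. The only results quoted are
symmetrization, contraction, and McDiarmid's inequality. The argument also removes the
assumption that $f$ is strictly convex near $1$.
\end{abstract}

\section{Introduction}
A generative adversarial network \citep{GAN} approximates a distribution $Q$ by the pushforward
$P_\theta=(\Phi_\theta)_\#P_Z$ of a noise distribution, with the quality of the fit judged by a
class $\Gamma$ of discriminators. In the simplest formulation one minimizes the integral
probability metric (IPM) $\sup_{h\in\Gamma}\{E_Q[h]-E_{P_\theta}[h]\}$. Its objective is linear
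in $h$, so the sampling error is governed by the classical theory of empirical processes
\citep{Liang,Huang}.

The $(f,\Gamma)$-GANs of \citet{fGamma} instead minimize
\begin{align}\label{eq:def}
D_f^\Gamma(Q\|P)\coloneqq\sup_{h\in\Gamma}\{E_Q[h]-\Lambda_f^P[h]\}\,,\qquad
\Lambda_f^P[h]\coloneqq\inf_{\nu\in\mathbb{R}}\{\nu+E_P[f^*(h-\nu)]\}
\end{align}
over $P=P_\theta$, where $f$ is convex, $f(1)=0$, and $f^*$ is its Legendre transform.
\citet[Theorem 3.7]{Birrell} obtained concentration inequalities for the resulting estimator,
with constants that converge to those of the IPM case as $f^*$ becomes linear. Most of that
proof is a study of the nonlinear functional $\Lambda_f^P$. Here we show that one pointwise
inequality reduces the theorem, constants included, to the linear theory.
Section \ref{sec:Lambda} gives the reduction and Section \ref{sec:GAN} derives the theorem.

\subsection{Summary of Results}
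Suppose the discriminators take values in $[\alpha,\beta]$, and let $\theta^*$ approximately
solve the empirical problem built from $n$ data samples, $m$ noise samples, and a subclass
$\tG\subset\Gamma$. The first of the two inequalities proved in Theorem \ref{thm:main} is
\begin{align*}
&\mathbb{P}\Big(D_f^\Gamma(Q\|P_{\theta^*})-\inf_{\theta}D_f^\Gamma(Q\|P_\theta)\geq
\epsilon+\epsilon_{approx}+\epsilon_{opt}+4\Rad_{\tG,Q,n}
+4\mathcal{K}_{f,\tG\circ\Phi,P_Z,m}\Big)\\
&\qquad\leq\exp\left(-\frac{\epsilon^2}{\frac2n(\beta-\alpha)^2+\frac2m\Delta_{f,m}^2}\right).
\end{align*}
Here $\Rad$ is a Rademacher complexity, and the other constants are given in \eqref{eq:Delta}
and Definition \ref{def:constants}.

The idea is as follows. After recentering, the shift in \eqref{eq:def} can be confined to
$[\alpha,\beta]$ at no cost. We confine it further, to $[\alpha+t,\beta]$, where $t$ is the
minimizer in the formula for $\Delta_{f,m}$. The integrands then take values in an interval of
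length $\Delta_{f,m}$, so the bounded differences needed for McDiarmid's inequality are
immediate. The restriction introduces a bias of at most $\omega t/m$, where $\omega$ measures
the nonlinearity of $f^*$. It also lowers the bound on the expected sampling error by
$\omega t/\sqrt m$, so nothing is lost.

\subsection{Comparison with Earlier Arguments}
The only earlier proof of the full theorem that we know of is the original one. Our argument
relates to it, and to other work, in the following ways.
\begin{enumerate}
\item \citet{Birrell} proves a compactness lemma, an $L^1$-Lipschitz bound, a one-point
perturbation bound, and two uniform laws for $\Lambda_f^P$ (Lemmas 2.1, 2.3, 2.7, 2.9, and 2.10
there). The perturbation bound requires a case analysis of a nested sup-inf problem. The second
uniform law requires an integral expansion and a continuum of auxiliary function classes.
Lemmas \ref{lem:clip} and \ref{lem:dev} below replace all five, and our proof never needs to
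know how $\Lambda_f^P$ responds to a change in one sample. We keep the outer scheme of an error
decomposition followed by McDiarmid's inequality; such decompositions appear for IPMs in
\citet{Liang} and \citet{Huang}.
\item The functional $\Lambda_f^P$ is an optimized certainty equivalent \citep{BenTal}.
\citet{Lee} write it as a mean plus a nonnegative convex penalty, and they control its sampling
error by contraction over pairs of a function and a shift. We use both ideas. Their Lemma 3 is
stated in terms of the Lipschitz constant of $f^*$ and has an extra term of order $m^{-1/2}$
even when $f^*$ is linear, so it gives neither $\Delta_{f,m}$ nor the IPM limit.
\item Restricting dual variables at a controlled cost is a known device;
\citet[Lemma 3.3]{Li} applies it to the scale multiplier in distributionally robust
optimization. Our contribution is the clipping of the shift at the level dictated by
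$\Delta_{f,m}$, and the observation that its cost is recovered.
\item \citet{WangYu} show that optimized certainty equivalents with finite-valued losses are
submodular. This suggests another route to the one-point perturbation bound, but would replace
only that step. We do not use submodularity.
\end{enumerate}

\section{Properties of $\Lambda_f^P$}\label{sec:Lambda}
This section states the two lemmas about $\Lambda_f^P$ that we need. Their proofs are in
Appendix \ref{app:proofs}.

Throughout, $f:(a,b)\to\mathbb{R}$ is convex, with $0\leq a<1<b\leq\infty$ and $f(1)=0$, and
$f^*(z)=\sup_{y\in(a,b)}\{zy-f(y)\}$. Fix $\alpha<\beta$, put $w\coloneqq\beta-\alpha$ and
$z_0\coloneqq f'_+(1)$, and assume that $f^*$ is finite in a neighborhood of $z_0+w$. Define
\begin{align*}
\phi(r)\coloneqq f^*(z_0+r)-z_0\,,\qquad g(r)\coloneqq\phi(r)-r\,,\qquad
\ell_s(x)\coloneqq s+\phi(x-s)=x+g(x-s)\,.
\end{align*}
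Substituting $\nu=s-z_0$ in \eqref{eq:def} gives
\begin{align}\label{eq:Lambda}
\Lambda_f^P[\psi]=\inf_{s\in\mathbb{R}}E_P[\ell_s\circ\psi]\,.
\end{align}
As a supremum of increasing affine functions, $\phi$ is convex and non-decreasing. Taking $y=1$
in the definition of $f^*$ shows that $g\geq0$, and $f(y)\geq z_0(y-1)$ shows that $g(0)=0$.
Hence the convex function $g$ is non-increasing on $(-\infty,0]$ and non-decreasing on
$[0,\infty)$.

The function $\phi$ is finite near $[-w,w]$, so on that interval it is Lipschitz and is the
integral of its right derivative $\phi'$. Set
\begin{align*}
M\coloneqq\phi'(w)\,,\qquad \omega\coloneqq\sup_{-w\leq r\leq0}\{\phi'(r+w)-\phi'(r)\}\,.
\end{align*}
The monotonicity properties above, together with the choices $r=-w$ and $r=0$, give
\begin{align}\label{eq:slopes}
0\leq\omega\leq M\,,\qquad M-2\omega\leq\phi'(-w)\leq1\leq M\,.
\end{align}
For $m\in\mathbb{Z}^+$, the constant of \citet[Definition 3.6]{Birrell} is
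\begin{align}\label{eq:Delta}
\Delta_{f,m}&\coloneqq\inf_{z\in[z_0-w,z_0]}\{-mz+(m-1)f^*(z)+f^*(w+z)\}\notag\\
&\phantom{:}=\min_{t\in[0,w]}\{w+(m-1)g(-t)+g(w-t)\}\,,
\end{align}
where we substituted $z=z_0-t$. The minimum is attained by continuity.

\begin{lemma}[Clipping the Shift]\label{lem:clip}
Let $t\in[0,w]$ and $J\coloneqq[\alpha+t,\beta]$.
\begin{enumerate}
\item For every probability measure $P$ and every measurable $\psi$ with values in
$[\alpha,\beta]$,
\begin{align}\label{eq:sandwich}
\Lambda_f^P[\psi]\leq\inf_{s\in J}E_P[\ell_s\circ\psi]\leq\Lambda_f^P[\psi]+g(-t)\,.
\end{align}
\item If $t$ attains the minimum in \eqref{eq:Delta}, then $g(-t)\leq\omega t/m$, and $\ell_s$
maps $[\alpha,\beta]$ into $[\alpha,\alpha+\Delta_{f,m}]$ for every $s\in J$.
\end{enumerate}
\end{lemma}

Now let $P_m$ be the empirical measure of $m$ independent samples from $P$. For a uniformly
bounded class $\mathcal{F}$, write
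\begin{align*}
S^\pm(\mathcal{F})\coloneqq\sup_{F\in\mathcal{F}}\{\pm(E_P[F]-E_{P_m}[F])\}\,,
\end{align*}
and let $\Rad_{\mathcal{F},P,m}$ be its Rademacher complexity (Appendix \ref{app:tools}).
Call a nonempty class of measurable functions \emph{separable} if some countable subclass is
dense in it in $L^1(\mu)$ for every probability measure $\mu$. This condition serves only to
ensure measurability: taking $\mu=(P+P_m)/2$ reduces the suprema in $S^\pm$ and $\Rad$ to
countable ones. It is preserved by subtracting an interval of constants and by composing with
Lipschitz maps.

\begin{lemma}[Reduction to Sample Means]\label{lem:dev}
Let $\Psi$ be a separable class with values in $[\alpha,\beta]$. Let $t$ attain the minimum in
\eqref{eq:Delta}, let $J=[\alpha+t,\beta]$, and define
\begin{align*}
U^\pm(\Psi)\coloneqq g(-t)+S^\pm(\{\ell_s\circ\psi:\psi\in\Psi,\ s\in J\})\,.
\end{align*}
Then:
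\begin{enumerate}
\item $\pm(\Lambda_f^P[\psi]-\Lambda_f^{P_m}[\psi])\leq U^\pm(\Psi)$ for all $\psi\in\Psi$.
\item Replacing one sample changes $U^\pm(\Psi)$ by at most $\Delta_{f,m}/m$.
\item $\mathbb{E}[U^\pm(\Psi)]\leq2\kappa_{\Psi,P,m}$, where
\begin{align}\label{eq:kappa}
\kappa_{\Psi,P,m}\coloneqq M\Rad_{\Psi,P,m}+\frac{\omega w}{2\sqrt m}\,.
\end{align}
\end{enumerate}
\end{lemma}

\begin{remark}
If $f^*(z)=z$ near $[z_0-w,z_0+w]$, then $M=1$, $\omega=0$, and $\Delta_{f,m}=w$. The lemma
then has exactly the constants of the linear theory.
\end{remark}

\section{Error Bounds for $(f,\Gamma)$-GANs}\label{sec:GAN}
With Lemma \ref{lem:dev} available, the remaining steps are those used for an IPM.

\subsection{$(f,\Gamma)$-GAN Error Decomposition}
The following conditions are implied by Assumption 3.2 of \citet{Birrell}, which additionally
requires strict convexity of $f$ near $1$ and a countability condition on $\Gamma$.

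\begin{assumption}\label{ass}
Let $f,\alpha,\beta$ be as in Section \ref{sec:Lambda}.
\begin{enumerate}
\item $\tG\subset\Gamma$ are nonempty classes of continuous functions from a topological space
$\mathcal{X}$ to $[\alpha,\beta]$. Each member of $\tG$ is the pointwise limit of a sequence from
a fixed countable set $\tG_0\subset\tG$.
\item $\Theta$ is a separable metric space and $(\mathcal{Z},P_Z)$ is a probability space. The
map $\Phi_\theta(z)\in\mathcal{X}$ is Borel measurable in $z$ and continuous in $\theta$.
\item $Q$ is a Borel probability measure on $\mathcal{X}$. The samples $X_1,\dots,X_n\sim Q$ and
$Z_1,\dots,Z_m\sim P_Z$ are jointly independent, with empirical measures $Q_n$ and $P_{Z,m}$.
We write $P_\theta=(\Phi_\theta)_\#P_Z$ and $P_{\theta,m}=(\Phi_\theta)_\#P_{Z,m}$.
\item For some $\epsilon_{opt}\geq0$, the $\Theta$-valued random variable $\theta^*$ satisfies
\begin{align}\label{eq:opt}
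D_f^{\tG}(Q_n\|P_{\theta^*,m})\leq\inf_{\theta\in\Theta}D_f^{\tG}(Q_n\|P_{\theta,m})
+\epsilon_{opt}\quad\text{a.s.}
\end{align}
\end{enumerate}
\end{assumption}

Put $\tG\circ\Phi\coloneqq\{h\circ\Phi_\theta:h\in\tG,\theta\in\Theta\}$. By dominated
convergence, $\tG$ and $\tG\circ\Phi$ are separable: approximate $h$ from $\tG_0$, and then
$\theta$ from a countable dense set. Also, \eqref{eq:sandwich} with $t=0$ shows that
$D_f^\Gamma(Q\|P_\theta)$ is a supremum of uniformly bounded continuous functions of $\theta$.
It is therefore finite and measurable in $\theta$. Define
\begin{align*}
A^\pm\coloneqq S^\pm(\tG)\,,\qquad B^\pm\coloneqq U^\pm(\tG\circ\Phi)\,,\qquad
\delta\coloneqq\sup_{h\in\Gamma}\inf_{\tilde h\in\tG}\|h-\tilde h\|_\infty\,,
\end{align*}
where $A^\pm$ is formed from $(Q,Q_n)$ and $B^\pm$ from $(P_Z,P_{Z,m})$. A single decomposition
serves for both parts of the theorem.

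\begin{lemma}[Error Decomposition]\label{lem:decomp}
Under Assumption \ref{ass}, almost surely,
\begin{align}\label{eq:decomp}
D_f^\Gamma(Q\|P_{\theta^*})\leq\inf_{\theta\in\Theta}D_f^{\tG}(Q_n\|P_\theta)
+A^++B^-+B^++2\delta+\epsilon_{opt}\,.
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:def}, $\Lambda_f^P$ is monotone and $\Lambda_f^P[h+c]=\Lambda_f^P[h]+c$ for
constants $c$. Like $E_Q$, it is therefore $1$-Lipschitz in the supremum norm, and so
$D_f^\Gamma\leq D_f^{\tG}+2\delta$. Part 1 of Lemma \ref{lem:dev} says that
$\pm(\Lambda_f^{P_\theta}[h]-\Lambda_f^{P_{\theta,m}}[h])\leq B^\pm$ for all $h\in\tG$ and
$\theta\in\Theta$. Using this in the first and third steps below, and \eqref{eq:opt} in the
second, we find that almost surely, for every $\theta$,
\begin{align*}
D_f^{\tG}(Q\|P_{\theta^*})&\leq D_f^{\tG}(Q_n\|P_{\theta^*,m})+A^++B^-\\
&\leq D_f^{\tG}(Q_n\|P_{\theta,m})+A^++B^-+\epsilon_{opt}\\
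&\leq D_f^{\tG}(Q_n\|P_\theta)+A^++B^-+B^++\epsilon_{opt}\,.\qedhere
\end{align*}
\end{proof}

\subsection{Concentration Inequalities for $(f,\Gamma)$-GANs}
To allow a direct comparison, we state the theorem with the constants of \citet{Birrell}.

\begin{definition}\label{def:constants}
Let $\epsilon_{approx}\coloneqq(1+M)\delta$. If $\phi'$ is $L$-Lipschitz on $[-w,w]$, let
\begin{align}\label{eq:K}
\mathcal{K}_{f,\Psi,P,m}\coloneqq\min\left\{(1+2wL)\Rad_{\Psi,P,m}+\frac{w^2L}{2\sqrt m}\,,\;
M\left(\Rad_{\Psi,P,m}+\frac{w}{2\sqrt m}\right)\right\}.
\end{align}
Otherwise let $\mathcal{K}_{f,\Psi,P,m}$ be the second entry of this minimum.
\end{definition}
The original definition admits the first entry only when $\Psi$ contains a constant function.
Dropping that requirement can only strengthen the theorem.

\begin{theorem}[$(f,\Gamma)$-GAN Concentration Inequalities]\label{thm:main}
Let Assumption \ref{ass} hold, and abbreviate $\Rad=\Rad_{\tG,Q,n}$ and
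$\mathcal{K}=\mathcal{K}_{f,\tG\circ\Phi,P_Z,m}$. For every $\epsilon>0$,
\begin{align}\label{eq:main1}
&\mathbb{P}\Big(D_f^\Gamma(Q\|P_{\theta^*})-\inf_{\theta\in\Theta}D_f^\Gamma(Q\|P_\theta)\geq
\epsilon+\epsilon_{approx}+\epsilon_{opt}+4\Rad+4\mathcal{K}\Big)\notag\\
&\qquad\leq\exp\left(-\frac{\epsilon^2}{\frac2n(\beta-\alpha)^2+\frac2m\Delta_{f,m}^2}\right).
\end{align}
If $\inf_{\theta\in\Theta}D_f^{\tG}(\mu_n\|P_\theta)=0$ for every empirical measure $\mu_n$ of
$n$ points, then also
\begin{align}\label{eq:main2}
\mathbb{P}\Big(D_f^\Gamma(Q\|P_{\theta^*})\geq
\epsilon+\epsilon_{approx}+\epsilon_{opt}+2\Rad+4\mathcal{K}\Big)
\leq\exp\left(-\frac{\epsilon^2}{\frac1{2n}(\beta-\alpha)^2+\frac2m\Delta_{f,m}^2}\right).
\end{align}
Both bounds remain true with $2\delta$ in place of $\epsilon_{approx}$ and
$\kappa=\kappa_{\tG\circ\Phi,P_Z,m}$ in place of $\mathcal{K}$.
\end{theorem}
\begin{proof}
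By \eqref{eq:slopes}, $M\geq1$ and $\omega\leq M$. When $\phi'$ is $L$-Lipschitz we also have
$\omega\leq wL$, and hence $M\leq1+2wL$. Comparing \eqref{eq:kappa} with \eqref{eq:K} gives
$\kappa\leq\mathcal{K}$, and clearly $2\delta\leq\epsilon_{approx}$. It therefore suffices to
prove the bounds with $2\delta$ and $\kappa$.

Let $H_1\coloneqq A^++B^-+B^+$ and $H_2\coloneqq H_1+A^-$. For $k=1,2$, symmetrization
\eqref{eq:sym} and Lemma \ref{lem:dev} give $\mathbb{E}[H_k]\leq2k\Rad+4\kappa$. Replacing one
$X_i$ changes $H_k$ by at most $kw/n$, and replacing one $Z_i$ changes it by at most
$2\Delta_{f,m}/m$. McDiarmid's inequality \eqref{eq:mcd} yields
\begin{align}\label{eq:tail}
\mathbb{P}(H_k\geq\epsilon+2k\Rad+4\kappa)\leq
\exp\left(-\frac{2\epsilon^2}{k^2w^2/n+4\Delta_{f,m}^2/m}\right).
\end{align}
Since $\tG\subset\Gamma$, the infimum in \eqref{eq:decomp} is at most
$\inf_\theta D_f^\Gamma(Q\|P_\theta)+A^-$, so \eqref{eq:tail} with $k=2$ proves
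\eqref{eq:main1}. Under the additional hypothesis the infimum in \eqref{eq:decomp} is zero, so
\eqref{eq:tail} with $k=1$ proves \eqref{eq:main2}.
\end{proof}

\section{Conclusion}
The concentration inequalities for $(f,\Gamma)$-GANs follow from the theory of bounded sample
means once the shift in $\Lambda_f^P$ is clipped at a suitable level. The constant
$\Delta_{f,m}$, originally obtained as the exact sensitivity of a nonlinear statistic, enters
here as a bound on the range of the integrands. Both entries in the definition of $\mathcal{K}$
come from the single estimate \eqref{eq:kappa}.

\appendix
\section{Rademacher Complexity and Bounded Differences}\label{app:tools}
Let $\mathcal{F}$ be a uniformly bounded separable class. With $Y_i\sim P$ and uniform signs
$\sigma_i$, all independent, its Rademacher complexity is
\begin{align*}
\Rad_{\mathcal{F},P,m}\coloneqq
\mathbb{E}\left[\sup_{F\in\mathcal{F}}\frac1m\sum_{i=1}^m\sigma_iF(Y_i)\right]\geq0\,.
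\end{align*}
We quote three textbook results, each of which is also used in the original proof.
\begin{enumerate}
\item Symmetrization \citep[proof of Theorem 3.3]{Mohri}:
\begin{align}\label{eq:sym}
\mathbb{E}[S^\pm(\mathcal{F})]\leq2\Rad_{\mathcal{F},P,m}\,.
\end{align}
\item Contraction \citep[Lemma 5.7]{Mohri}: if $\rho$ is $\lambda$-Lipschitz on an interval
containing the ranges of all members of $\mathcal{F}$, then
\begin{align}\label{eq:contr}
\Rad_{\rho\circ\mathcal{F},P,m}\leq\lambda\Rad_{\mathcal{F},P,m}\,.
\end{align}
\item McDiarmid's inequality \citep[Theorem D.8]{Mohri}: if a measurable function $H$ of
finitely many independent variables changes by at most $c_i$ when the $i$th variable is
replaced, then for $\epsilon>0$,
\begin{align}\label{eq:mcd}
\mathbb{P}(H\geq\mathbb{E}[H]+\epsilon)\leq\exp\Big(-2\epsilon^2\big/\sum\nolimits_ic_i^2\Big)\,.
\end{align}
\end{enumerate}

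\section{Proofs of the Lemmas in Section \ref{sec:Lambda}}\label{app:proofs}
\begin{proof}[Proof of Lemma \ref{lem:clip}]
1. Given $s\in\mathbb{R}$, let $u$ be the point of $J$ nearest to $s$. By \eqref{eq:Lambda} and
the formula $\ell_s(x)=x+g(x-s)$, it is enough to show that
\begin{align*}
g(x-u)\leq g(x-s)+g(-t)\qquad\text{for all }x\in[\alpha,\beta]\,.
\end{align*}
This is clear if $s\in J$. If $s>\beta$, then $x-s\leq x-u\leq0$, so $g(x-u)\leq g(x-s)$. If
$s<\alpha+t$, then $-t\leq x-u\leq x-s$, so convexity gives $g(x-u)\leq\max\{g(-t),g(x-s)\}$.
In both cases the claim follows because $g\geq0$.

2. The objective in \eqref{eq:Delta} is no larger at $t$ than at $0$, that is,
$(m-1)g(-t)+g(w-t)\leq g(w)$. Hence
\begin{align*}
mg(-t)\leq[g(w)-g(w-t)]-[g(0)-g(-t)]=\int_{-t}^0\big(\phi'(r+w)-\phi'(r)\big)\,dr\leq\omega t\,.
\end{align*}
For $s\in J$ we have $0\leq\beta-s\leq w-t$. Since $\ell_s$ is non-decreasing, every
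$x\in[\alpha,\beta]$ satisfies
\[
\alpha\leq x\leq\ell_s(x)\leq\beta+g(\beta-s)\leq\beta+g(w-t)\leq\alpha+\Delta_{f,m}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
Write $\mathcal{L}=\{\ell_s\circ\psi:\psi\in\Psi,s\in J\}$.

1. Applying \eqref{eq:sandwich} to $P$ and then to $P_m$ gives
\begin{align*}
\Lambda_f^P[\psi]\leq\inf_{s\in J}E_P[\ell_s\circ\psi]
\leq\inf_{s\in J}E_{P_m}[\ell_s\circ\psi]+S^+(\mathcal{L})
\leq\Lambda_f^{P_m}[\psi]+U^+(\Psi)\,.
\end{align*}
Exchange $P$ and $P_m$ for the other sign.

2. By Lemma \ref{lem:clip}, the members of $\mathcal{L}$ take values in an interval of length
$\Delta_{f,m}$. Each of their sample means therefore changes by at most $\Delta_{f,m}/m$.

3. Put $c\coloneqq M-\omega\geq0$ and $\rho(r)\coloneqq\phi(r)-cr$. By \eqref{eq:slopes}, $\rho$
is $\omega$-Lipschitz on $[-w,w]$, and this interval contains the values of every function in
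$\Psi-J\coloneqq\{\psi-s:\psi\in\Psi,s\in J\}$. The functions $\ell_s\circ\psi$ and
$c\psi+\rho(\psi-s)$ differ by a constant, which cancels in $E_P-E_{P_m}$. Thus
$S^\pm(\mathcal{L})\leq cS^\pm(\Psi)+S^\pm(\rho\circ(\Psi-J))$. With
$\bar\sigma=\frac1m\sum_i\sigma_i$, which has mean $0$ and variance $1/m$, and with $J$ of
length $w-t$, we have
\begin{align*}
\Rad_{\Psi-J,P,m}=\Rad_{\Psi,P,m}+\frac{w-t}{2}\,\mathbb{E}|\bar\sigma|
\leq\Rad_{\Psi,P,m}+\frac{w-t}{2\sqrt m}\,.
\end{align*}
Now \eqref{eq:sym}, \eqref{eq:contr}, and the bound $g(-t)\leq\omega t/m$ give
\[
\mathbb{E}[U^\pm(\Psi)]\leq\frac{\omega t}{m}+2(c+\omega)\Rad_{\Psi,P,m}
+\frac{\omega(w-t)}{\sqrt m}
\leq2M\Rad_{\Psi,P,m}+\frac{\omega w}{\sqrt m}=2\kappa_{\Psi,P,m}\,.\qedhere
\]
\end{proof}

\end{document}
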